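\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\N}{{\mathbb N}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\cov}{{\rm Cov}}
\newcommand{\tail}{\overline\Phi}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{On the rate of concentration of Gaussian maxima:\\ a proof by counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\cite{KGS} bounded the rate at which the maxima of a standardized Gaussian array concentrate, under the condition of uniformly decreasing dependence. We give a short, elementary proof of their theorem in its full generality. The proof counts the coordinates that exceed all coordinates weakly correlated with them. The only multivariate Gaussian fact it uses is that uncorrelated, jointly Normal variables are independent. It needs no comparison inequality, no packing construction and no estimate of an expected maximum. The same argument gives a non-asymptotic form of the theorem with explicit constants.
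\end{abstract}

\section{Introduction}

Write $\tail=1-\Phi$ for the standard Normal tail function, and define $u_p$ by $p\tail(u_p)=1$. The largest of $p$ independent standard Normal variables, divided by $u_p$, tends to $1$ in probability. This is the classical \emph{relative stability} of maxima \citep{Gnedenko}, and it survives a good deal of dependence. \cite{Berman} proved it for stationary Gaussian sequences with vanishing auto-covariance. Motivated by exact support recovery in high dimensions, \cite{GS} considered Gaussian triangular arrays ${\cal E}=\{\epsilon_p(i),\ i\in[p],\ p\in\N\}$ with standard Normal marginals, where $[p]:=\{1,\dots,p\}$. They showed that relative stability holds along all growing sets of indices exactly when, for each $\tau>0$, the number of entries in a row having correlation above $\tau$ with a given entry is bounded by some finite $N_{\cal E}(\tau)$.

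The main theorem of \cite{KGS} supplies a rate for such arrays. If $\tau(p)\to0$ and $\alpha(p):=\log N_{\cal E}(\tau(p))/\log(p)\to0$, then
\begin{equation}\label{e:intro}
\P\left(\left|\frac{1}{u_p}\max_{i\in[p]}\epsilon_p(i)-1\right|>\delta_p\right)\longrightarrow0
\quad\mbox{whenever}\quad
\delta_p\gg\alpha(p)+\tau(p)+\frac1{\log(p)}.
\end{equation}
The purpose of this note is to give a simpler proof of \eqref{e:intro}.

The upper tail follows from the union bound, so the difficulty lies in the lower tail. There, the original proof extracts a packing of weakly correlated entries and compares it with an independent vector through the Sudakov--Fernique inequality. It then bounds the expected maximum of that vector from below, expands a ratio of quantiles, and returns from expectations to probabilities by means of an integrated upper-tail estimate. One can shorten this by applying the lemma of \cite{Slepian} to the packing, in the manner of \cite{Berman} and \cite{LY}. That is the shortest route we know from the existing literature, and it still rests on a packing, a Gaussian comparison theorem and an analysis of the comparison vector.

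Our argument uses none of these. Call an entry a \emph{leader} if it is larger than every entry whose correlation with it is at most $\tau$. Two leaders must have correlation above $\tau$, so a row never has more than $N_{\cal E}(\tau)$ of them. On the other hand, if the maximum were often small, then each of the $p$ entries would have a good chance of leading, because its regression residuals, which are independent of it, would often be small too. Comparing the two counts gives the lower-tail bound in a few lines (Proposition \ref{p:lower}). Regression on a single coordinate is a familiar tool in this area. The closest earlier use that we know is the conditioning step of \cite{Harper}; Remark \ref{r:credit} discusses this and other antecedents.

\medskip
\emph{The remaining sections are arranged as follows.} Section \ref{sec:review} fixes the terminology. Section \ref{sec:main} states the theorem and its non-asymptotic form, followed by remarks and examples. All proofs are in Section \ref{sec:proofs}, which relies on no result from the papers cited.

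\section{Concentration of maxima}\label{sec:review}

Throughout, each row $(\epsilon_p(i))_{i\in[p]}$ of ${\cal E}$ is a jointly Gaussian vector with standard Normal marginals. Its covariance matrix may be singular and may have negative entries. Observe that $u_p>0$ for $p\ge3$. For positive sequences, $a_p\gg b_p$ means $b_p/a_p\to0$. The next two notions are due to \cite{GS}.

\begin{definition}[Uniform relative stability]
The array ${\cal E}$ is \emph{URS} if $u_{|S_p|}^{-1}\max_{i\in S_p}\epsilon_p(i)\to1$ in probability, for all sets $S_p\subseteq[p]$ with $|S_p|\to\infty$.
\end{definition}

\begin{definition}[Uniformly decreasing dependence]\label{d:UDD}
For $\tau\in[0,1)$, put
$$
N_{\cal E}(\tau):=\sup_{p\in\N}\ \max_{i\in[p]}\ \bigl|\{j\in[p]:\ \cov(\epsilon_p(i),\epsilon_p(j))>\tau\}\bigr|.
$$
The array ${\cal E}$ is \emph{UDD} if $N_{\cal E}(\tau)<\infty$ for every $\tau\in(0,1)$.
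\end{definition}

The index $j=i$ is always counted, so $N_{\cal E}(\tau)\ge1$. \cite{KGS} allow any upper bound in place of this supremum. A larger value only strengthens the hypotheses of the theorem below, so our convention covers theirs.

\section{Rates of uniform relative stability}\label{sec:main}

We begin with the result to be proved.

\begin{theorem}[Theorem 4.1 in \citealp{KGS}]\label{t:main}
Let ${\cal E}$ be a UDD Gaussian array with standard Normal marginals. Suppose that $\tau(p)\in[0,1)$ satisfies
\begin{equation}\label{e:alpha}
\tau(p)\to0\quad\mbox{and}\quad\alpha(p):=\frac{\log N_{\cal E}(\tau(p))}{\log(p)}\to0,\quad\mbox{as }p\to\infty.
\end{equation}
If the positive sequence $\delta_p$ satisfies
\begin{equation}\label{e:delta}
\delta_p\gg\alpha(p)+\tau(p)+\frac1{\log(p)},
\end{equation}
then
\begin{equation}\label{e:conclusion}
\P\left(\left|\frac{\max_{i\in[p]}\epsilon_p(i)}{u_p}-1\right|>\delta_p\right)\to0,\quad\mbox{as }p\to\infty.
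\end{equation}
\end{theorem}

We obtain it from an inequality for a single row. Let $X=(X_1,\dots,X_p)$ be a Gaussian vector with standard Normal marginals, and write
$$
\rho_{ij}:=\cov(X_i,X_j),\qquad M:=\max_{i\in[p]}X_i.
$$
The only assumption on the dependence is that, for a given $\tau$ and $N$,
\begin{equation}\label{e:N}
\bigl|\{j\in[p]:\ \rho_{ij}>\tau\}\bigr|\le N\quad\mbox{for every }i\in[p].
\end{equation}

\begin{theorem}\label{t:finite}
Let $p\ge3$ and $\tau\in[0,1/2]$, and assume \eqref{e:N}. Then, for every $\eta\in[0,1/2]$,
\begin{equation}\label{e:finite}
\P\left(\left|\frac{M}{u_p}-1\right|>\eta+2\tau\right)\le(N+2)\left(\frac2p\right)^{\eta}.
\end{equation}
\end{theorem}

Both theorems are proved in Section \ref{sec:proofs}. We first record some consequences.

\begin{remark}\label{r:weaker}
The three terms in \eqref{e:delta} can be read off \eqref{e:finite}: the window is widened by $2\tau$, and the right-hand side is small once $\eta$ exceeds $\log(N)/\log(p)$ by a large multiple of $1/\log(p)$. Indeed, the proof shows that under \eqref{e:alpha}, Condition \eqref{e:delta} can be relaxed to
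\begin{equation}\label{e:weaker}
\bigl(\delta_p-2\tau(p)-\alpha(p)\bigr)\log(p)\to\infty.
\end{equation}
\end{remark}

\begin{remark}
Condition \eqref{e:N} is inherited by sub-vectors. Hence \eqref{e:finite} applies to the maximum over any $S_p\subseteq[p]$ with $|S_p|\ge3$, with $|S_p|$ in place of $p$. Fixing small $\tau,\eta>0$ and letting $|S_p|\to\infty$, we recover the implication from UDD to URS in \cite{GS}.
\end{remark}

The following examples revisit two of the models in \cite{KGS}, now with explicit probability bounds.

\begin{example}\emph{Independent or negatively correlated entries.}
If $\rho_{ij}\le0$ for all $i\ne j$, then \eqref{e:N} holds with $\tau=0$ and $N=1$. For $p\ge3$ and $\eta\in[0,1/2]$, we get $\P(|M/u_p-1|>\eta)\le3(2/p)^\eta$, which is the rate $1/\log(p)$.
\end{example}

\begin{example}\emph{Logarithmic decay of correlations.}
Let $c,\nu>0$, and suppose that $\rho_{ij}\le c(\log|i-j|)^{-\nu}$ whenever $|i-j|\ge2$. Then \eqref{e:N} holds with $N=3\exp\{(c/\tau)^{1/\nu}\}$, for any $\tau>0$. Fix $K>c^{1/\nu}$, and take $\tau=(\log(p))^{-\nu/(\nu+1)}$ and $\eta=K\tau$. As soon as $p\ge3$ and $\tau,\eta\le1/2$, Relation \eqref{e:finite} gives
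$$
\P\left(\left|\frac M{u_p}-1\right|>\frac{K+2}{(\log(p))^{\nu/(\nu+1)}}\right)
\le13\exp\left\{-(K-c^{1/\nu})(\log(p))^{1/(\nu+1)}\right\}.
$$
\end{example}

\section{Technical proofs}\label{sec:proofs}

As $u_p>0$, the left-hand side of \eqref{e:finite} equals
$$
\P\bigl(M>(1+\eta+2\tau)u_p\bigr)+\P\bigl(M<(1-\eta-2\tau)u_p\bigr)=:{\rm I}+{\rm II}.
$$

\medskip
\noindent\textbf{Term I.} Here the union bound suffices, together with the log-concavity of $\tail$. We state the latter in a two-sided form, which serves for Term II as well.

\begin{lemma}\label{l:tail}
For $p\ge3$ and $\eta\in[0,1]$,
$$
p\tail\bigl((1+\eta)u_p\bigr)\le(2/p)^\eta
\quad\mbox{and}\quad
p\tail\bigl((1-\eta)u_p\bigr)\ge(p/2)^\eta.
$$
\end{lemma}

\begin{proof}
Let $h(x):=-\log(2\tail(x))$. Since
$1/h'(x)=\tail(x)/\Phi'(x)=\int_0^\infty e^{-xy-y^2/2}\,dy$
is positive and decreasing, $h$ is convex. As $h(0)=0$, we have $h(cu_p)\ge c\,h(u_p)$ for $c\ge1$, and the reverse inequality for $0\le c\le1$. It remains to note that $p\tail(cu_p)=e^{h(u_p)-h(cu_p)}$ and $h(u_p)=\log(p/2)$.
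\end{proof}

Consequently,
\begin{equation}\label{e:I}
{\rm I}\le p\tail\bigl((1+\eta)u_p\bigr)\le(2/p)^\eta.
\end{equation}

\medskip
\noindent\textbf{Term II.} The next result is the heart of the proof, and the only place where the dependence enters.

\begin{proposition}\label{p:lower}
Let $\tau\in[0,1)$ and assume \eqref{e:N}. Then, for every $t\ge0$,
\begin{equation}\label{e:lower}
\P\bigl(M\le(1-2\tau)t\bigr)\le\tail(t)+\frac{N}{p\tail(t)}.
\end{equation}
\end{proposition}

\begin{proof}
For $i\in[p]$, let $J_i:=\{j\in[p]:\rho_{ij}\le\tau\}$, and consider the events
\begin{align*}
A_i&:=\{X_j<X_i\ \mbox{ for all }j\in J_i\},\\
B_i&:=\{X_j-t\le\rho_{ij}(X_i-t)\ \mbox{ for all }j\in J_i\}.
\end{align*}
Thus $A_i$ is the event that $X_i$ is a leader.

\smallskip
\emph{Step 1.} If $A_i$ and $A_j$ both occur, then $\rho_{ij}>\tau$, since otherwise $X_j<X_i<X_j$. By \eqref{e:N}, at most $N$ of the events $A_1,\dots,A_p$ occur at once, and so
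$$
\sum_{i=1}^p\P(A_i)\le N.
$$

\emph{Step 2.} The event $B_i$ is determined by the residuals $X_j-\rho_{ij}X_i$. These are uncorrelated with $X_i$, so $B_i$ is independent of $X_i$. If $B_i$ occurs and $X_i>t$, then $X_j-t\le\rho_{ij}(X_i-t)<X_i-t$ for all $j\in J_i$, so $A_i$ occurs. Therefore
$$
\P(A_i)\ge\tail(t)\,\P(B_i).
$$

\emph{Step 3.} If $M\le(1-2\tau)t$ and $X_i\ge-t$, then $-2t\le X_i-t\le0$. Hence, for all $j\in J_i$,
$$
X_j-t\le-2\tau t\le\tau(X_i-t)\le\rho_{ij}(X_i-t),
$$
so $B_i$ occurs. Since $\P(X_i<-t)=\tail(t)$, we get
$$
\P(B_i)\ge\P\bigl(M\le(1-2\tau)t\bigr)-\tail(t).
$$

Together, the three steps give $N\ge p\tail(t)\bigl[\P(M\le(1-2\tau)t)-\tail(t)\bigr]$, which is \eqref{e:lower}.
\end{proof}

\medskip
\noindent\textbf{Proof of Theorem \ref{t:finite}.}
Define $t$ by $p\tail(t)=(p/2)^\eta$. Lemma \ref{l:tail} shows that $t\ge(1-\eta)u_p\ge0$. As $\tau\le1/2$, it follows that $(1-2\tau)t\ge(1-\eta-2\tau)u_p$. By Proposition \ref{p:lower} and $\eta\le1/2$,
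$$
{\rm II}\le\tfrac12(2/p)^{1-\eta}+N(2/p)^\eta\le(N+1)(2/p)^\eta.
$$
Adding \eqref{e:I} yields \eqref{e:finite}.\qed

\medskip
\noindent\textbf{Proof of Theorem \ref{t:main}.}
Put $\eta_p:=\min\{\delta_p-2\tau(p),1/2\}$. Condition \eqref{e:delta} implies \eqref{e:weaker}, and since $\alpha(p)\to0$, we have $(\eta_p-\alpha(p))\log(p)\to\infty$. In particular, $\eta_p$ and $\tau(p)$ lie in $[0,1/2]$ for large $p$. Apply Theorem \ref{t:finite} to the $p$-th row of ${\cal E}$, with $N=N_{\cal E}(\tau(p))=p^{\alpha(p)}\ge1$. Because $\eta_p+2\tau(p)\le\delta_p$, the probability in \eqref{e:conclusion} is at most
$$
(N+2)(2/p)^{\eta_p}\le3\sqrt2\,p^{\alpha(p)-\eta_p}\longrightarrow0,
$$
as required.\qed

\begin{remark}[Relation to earlier work]\label{r:credit}
The ingredients of Steps 1 and 2 have been used before. Proposition 1 of \cite{Harper} splits an exceedance into disjoint events, conditions on one coordinate and uses the independence of the residuals. The resulting residual probabilities are then estimated there with Slepian's lemma. The description of a maximizer through its residuals, which underlies the definition of $B_i$, appears in \cite{TTA}. Closely related conditional probabilities appear in the formula of \cite{CCK} for the density of a Gaussian maximum. Step 1 is the observation that the strict local maxima of a function on a graph form an independent set, familiar from the probabilistic proof of Tur\'an's theorem \citep{AS}. Bounding a probability by fitting many displaced copies of an event into one space is also the idea of the shift proof of the dual Sudakov inequality \citep{LT}.

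What we have not found elsewhere is Step 3, and its combination with the other two in \eqref{e:lower}. It bounds the residual probability by the distribution function of $M$ itself, which is why no comparison vector is needed.

The simplicity has a cost far out in the lower tail, where \eqref{e:lower} is not sharp. For a fixed bound on the correlations, sharp estimates in that range are given by \cite{LY}. Deviation inequalities for stationary sequences, based on superconcentration, are given by \cite{Tanguy}. Such precision is not needed for Theorem \ref{t:main}.
\end{remark}

\end{document}
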